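# Minimax Covariance Estimation from Sketched Newton Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

An online sketched Newton method solves each Newton system approximately by $\tau$ random projections. Kuang, Anitescu and Na estimate its limiting covariance from the iterates alone, at rate $1/\sqrt{t\beta_t}$ for stepsizes $\beta_t$, and ask for a lower bound. We determine the minimax risk of estimators that use only the iterates, jointly in $t$ and $\tau$, over quadratic problems with unknown noise. For Gaussian sketches of dimension $q$, once $\tau$ exceeds an explicit multiple of $d/q$, the risk is of order
$$t^{-1/2}+\min\{\rho^\tau,\ 1/\sqrt{t\beta_t}\},$$
where $\rho$ is the contraction factor of the solver. Their rate is therefore optimal for every such fixed $\tau$, although exact Newton admits the rate $t^{-1/2}$. For Kaczmarz sketches, the second term is multiplied by $\exp\{-\Theta(t(1-1/d)^\tau)\}$, so the risk falls to $t^{-1/2}$ at a coupon-collector time. The lower bounds deconvolve the solver: we construct problems with different Hessians whose steps at the solution agree in distribution to high order.

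## 1 Introduction

Consider minimizing a strongly convex function
$$F(x)=\mathbb E[f(x;\xi)],\qquad x\in\mathbb R^d,$$
from a stream of samples. The online sketched Newton method of Na and Mahoney (2025) replaces each exact Newton solve by $\tau$ sketch-and-project steps (Gower and Richtárik, 2015). With stepsizes $\beta_t\asymp t^{-\beta}$, $\beta\in(1/2,1)$, its error satisfies
$$(x_t-x^\star)/\sqrt{\beta_t}\xrightarrow{d}\mathcal N(0,\Xi^\star).$$
Confidence regions require an estimate of $\Xi^\star$, which depends on both the data and the solver.

The plug-in estimator of Na and Mahoney (2025) ignores the solver and has a bias of order $\rho^\tau$. Kuang, Anitescu and Na (2025), henceforth KAN, remove this bias with a weighted sample covariance $\hat\Xi_t$ of the iterates, whose error is $O(1/\sqrt{t\beta_t})$. Wang, Du and Na (2026) extend the approach to accelerated solvers, and Du et al. (2025, 2026) avoid covariance estimation by random scaling. The rate of $\hat\Xi_t$ is always slower than $t^{-1/4}$, and KAN leave a lower bound as an open problem.

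For stochastic gradient descent (SGD) the corresponding question is settled. Chen et al. (2020), Zhu et al. (2023) and Wei et al. (2026) developed estimators based on the iterates. Ni and Huo (2026) showed that the minimax rate is $1/\sqrt{t\beta_t}$, and Belomestny et al. (2026) gave a scalar version of their lower bound. These proofs keep the noise Gaussian and change the Hessian. This moves the mean of a step by a multiple of $x_t-x^\star$, and has no effect at the solution.

That argument does not carry over to Newton methods. An exact solver cancels the Hessian from the drift, and the rate becomes $t^{-1/2}$. A sketching solver brings the Hessian back through the random projections. These affect the whole distribution of a step, even at the solution, so each step might carry a constant amount of information about the Hessian. We show that whether it does depends on the sketch. Write
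$$\psi_{t,\tau}=\min\{\rho^\tau,\ 1/\sqrt{t\beta_t}\}.$$

**(a) Gaussian sketches hide the Hessian.** For $\tau$ above an explicit threshold $\tau_0\asymp d/q$, the minimax risk is $t^{-1/2}+\psi_{t,\tau}$, with constants independent of $t$ and $\tau$. No estimator based on the iterates improves in order on the better of two options: using $\hat\Xi_t$, or ignoring the solver.

**(b) Kaczmarz sketches reveal it after a delay.** The same formula holds until $t$ reaches $(1-1/d)^{-\tau}$. A logarithmic factor later, the risk is $t^{-1/2}$.

**(c) The averaged iterate has the same rates.** Estimating its covariance was a second question raised by KAN.

| Method | Regime | Minimax rate from the iterates | Reference |
|---|---|---|---|
| Averaged SGD | | $1/\sqrt{t\beta_t}$ | Ni and Huo (2026) |
| Exact Newton | $\tau=\infty$ | $t^{-1/2}$ | Proposition 4.4 |
| Gaussian sketch | $q=\tau=1$ | $t^{-1/2}$ | Proposition 4.4 |
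| Gaussian sketch | $\tau\ge\tau_0$ | $t^{-1/2}+\psi_{t,\tau}$ | Theorem 4.2 |
| Kaczmarz sketch | $t(1-1/d)^\tau\lesssim1$ | $t^{-1/2}+\psi_{t,\tau}$ | Theorem 4.3 |
| Kaczmarz sketch | $t(1-1/d)^\tau\gg\log t$ | $t^{-1/2}$ | Theorem 4.3 |

*Table 1: Minimax rates for the limiting covariance.*

**Structure of the paper:** Section 2 recalls the method and Section 3 defines the estimation problem. Section 4 states and discusses the results, and Section 5 lists what remains open. All proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is a coordinate vector, and $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$. The positive constants $c,c_1,\dots$ and those implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d,q,\beta,c_\beta,\gamma_H,\Upsilon_H$, and on the order of differentiation where one appears. They never depend on $t$ or $\tau$.

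## 2 Online Sketched Newton Method

Fix $d\ge2$, $\beta\in(1/2,1)$ and stepsizes $\beta_i=c_\beta(i+1)^{-\beta}$. For a positive definite $B$ and a sketch $S\in\mathbb R^{d\times q}$, let $\Pi$ be the orthogonal projection onto the range of $BS$. With $\tau$ independent sketches, define
$$\tilde C=(I-\Pi_\tau)\cdots(I-\Pi_1),\qquad K=I-\tilde C .$$
Started from zero, the solver maps a Newton direction $v$ to $Kv$. The method starts at $x_0=0$ and updates
$$x_{i+1}=x_i-\beta_iK_iB_i^{-1}\nabla f(x_i;\xi_i).$$
Here $B_0=I$, $B_i$ is the average of the first $i$ sample Hessians, and $K_i$ is built from $B_i$ and fresh sketches.

We study the two sketches used by KAN. A *Gaussian* sketch has independent standard normal entries and $1\le q<d$. A *Kaczmarz* sketch is uniform on $\{e_1,\dots,e_d\}$, so that $q=1$.

## 3 Assumptions and Minimax Risk

Fix $0<\gamma_H<\Upsilon_H$ and let $\kappa=\Upsilon_H/\gamma_H$.

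**Assumption 3.1.** The loss is $f(x;\xi)=\frac12(x-\xi)^TB(x-\xi)$ with $\gamma_HI\preceq B\preceq\Upsilon_HI$. The sample $\xi$ has a Lebesgue density and $\mathbb E\|\xi\|^4\le1$.

Let $\mathcal Q$ be the class of these problems. They satisfy the assumptions of KAN, with $x^\star=\mathbb E\xi$ and $\Omega^\star=\operatorname{Cov}(\xi)$. Since $B_i=B$ for $i\ge1$, the normalized steps are
$$y_i:=\frac{x_{i+1}-x_i}{\beta_i}=K_i(\xi_i-x_i),\qquad i\ge1,\tag{1}$$
with i.i.d. matrices $K_i$. Put $P=\mathbb E\Pi$ and $C^\star=\mathbb E\tilde C=(I-P)^\tau$. The limiting covariance is the solution of
$$A\Xi^\star+\Xi^\star A=\Lambda,\qquad A=I-C^\star,\qquad \Lambda=\mathbb E[K\Omega^\star K^T].\tag{2}$$
We take (2) as the definition of $\Xi^\star$ for every $\tau$. The contraction factors over the class and at $B=I$ are
$$\rho=\max_B\|I-P\|<1,\qquad \rho_0=1-q/d\le\rho .$$
Thus $1-\rho$ is the best constant $\gamma_S$ in the sketching assumption of KAN that is valid on $\mathcal Q$. The minimax risk is
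$$\mathcal R_{t,\tau}=\inf_{\check\Xi}\ \sup_{\mathcal Q}\ \mathbb E\|\check\Xi(x_0,\dots,x_t)-\Xi^\star\|,\qquad t\ge2.$$
The estimator knows the stepsizes, the sketching distribution and $\tau$, and its computation is unrestricted. Like $\hat\Xi_t$, it sees neither the Hessians nor the realized sketches. This restriction matters, because knowing $B$ determines $A$.

## 4 Minimax Covariance Matrix Estimation

### 4.1 Two online estimators

With $\bar x_t=t^{-1}\sum_{i=1}^tx_i$, define
$$\hat\Xi_t=\frac1t\sum_{i=1}^t\frac{(x_i-\bar x_t)(x_i-\bar x_t)^T}{\beta_{i-1}},\qquad \hat\Lambda_t=\frac1{t-1}\sum_{i=1}^{t-1}y_iy_i^T .$$
The first is the estimator of KAN. The matrix $\hat\Lambda_t/2$ is an analogue of the plug-in estimator that treats the solver as exact.

**Lemma 4.1.** *For either sketch and every $\tau\ge1$, uniformly over $\mathcal Q$,*
$$\|\hat\Xi_t-\Xi^\star\|_{L^2}\lesssim\frac1{\sqrt{t\beta_t}},\qquad\|\hat\Lambda_t-\Lambda\|_{L^2}\lesssim\frac1{\sqrt t},\qquad\|\Lambda/2-\Xi^\star\|\lesssim\rho^\tau .$$

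The first rate is due to KAN. We include a short proof because we need it in $L^2$ and uniformly in $\tau$.

### 4.2 Minimax rates

Set $N=\lceil1/(1-\beta)\rceil$ and $\tau_0=11(d/q)\log(4N)$.

**Theorem 4.2 (Gaussian sketches).** *For all $t\ge2$ and $\tau\ge\tau_0$,*
$$\mathcal R_{t,\tau}\asymp t^{-1/2}+\min\{\rho^\tau,\ 1/\sqrt{t\beta_t}\}.$$

For fixed $\tau\ge\tau_0$, the estimator $\hat\Xi_t$ is therefore rate optimal as $t\to\infty$, however accurate the solver is. It remains optimal while $\rho^\tau\ge1/\sqrt{t\beta_t}$. For larger $\tau$, the estimator $\hat\Lambda_t/2$ is optimal and the order of its bias is unavoidable.

The threshold $\tau_0$ has the order $d/q$ that the solver needs for constant accuracy. KAN assume $\tau\ge\log(4\kappa)/\log(1/\rho)$, which implies $\tau\ge\tau_0$ when $\kappa$ is large enough. For example, if $q=1$ and $d>3$, then (7) below gives $1-\rho\le1/\{\kappa^2(d-3)\}$. The implication then holds for $d\ge10$, $\kappa\ge4$ and $\beta\le2/3$.

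**Theorem 4.3 (Kaczmarz sketches).** *For all $t\ge2$ and $\tau\ge1$,*
$$t^{-1/2}+\exp(-2d\,t\rho_0^\tau)\,\psi_{t,\tau}\ \lesssim\ \mathcal R_{t,\tau}\ \lesssim\ t^{-1/2}+\exp(-c\,t\rho_0^\tau)\,\psi_{t,\tau}.$$

The quantity $t\rho_0^\tau$ is, essentially, the expected number of iterations in which a given coordinate is never drawn. Such iterations place the step in a hyperplane determined by $B$. Before they occur, $\hat\Xi_t$ is optimal throughout the window
$$\rho^{-2\tau/(1-\beta)}\le t\le\rho_0^{-\tau},$$
which is exponentially long in $\tau$ when $\kappa$ is large. Afterwards it is polynomially suboptimal.

Some threshold on $\tau$ is needed in Theorem 4.2, and so is its finiteness for the slow rate.

**Proposition 4.4.** *For exact Newton, and for Gaussian sketches with $q=\tau=1$, the minimax risk is of order $t^{-1/2}$.*

The averaged iterate has limiting covariance $\bar\Xi^\star=A^{-1}\Lambda A^{-1}$ (Du et al., 2025).

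**Corollary 4.5.** *For every sufficiently small fixed $\sigma>0$, Theorems 4.2 and 4.3 hold for estimating $\bar\Xi^\star$ over the problems in $\mathcal Q$ with $\Omega^\star\succeq\sigma^2I$. The constants may depend on $\sigma$.*

The estimator is batch-free. It fits $A$ in (2) from $\hat\Xi_t$ and $\hat\Lambda_t$.

### 4.3 Comparison and generalization of existing studies

- **Lower bounds for SGD.** We use the two-point method (Tsybakov, 2009). As in Ni and Huo (2026), the information carried by the drift is bounded by $\sum_i\mathbb E\|x_i-x^\star\|^2\lesssim t\beta_t$. This decay of information was studied by Raginsky and Rakhlin (2011). The new task is to remove the information in the distribution of $K\xi$, which accumulates linearly in $t$.

- **Deconvolution with unknown error.** Offsetting a change of the error law by a change of the signal is a standard device there (Neumann, 1997; Butucea and Matias, 2005). Our operator multiplies by a random matrix, and the operators of two Hessians need not commute. When $\tau\gtrsim\log t$, a finite Neumann series suffices. For smaller $\tau$, we use an adjugate of the operator on spherical harmonics. Positivity of the resulting density follows from an argument similar to Poincaré's (1883) on multiples of a polynomial with positive coefficients.

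- **Larger problem classes.** Our lower bounds hold for any class containing $\mathcal Q$. In particular, for Gaussian sketches with fixed $\tau\ge\tau_0$, the term $1/\sqrt{t\beta_t}$ in the bound of KAN cannot be improved under their assumptions by any estimator based on the iterates.

## 5 Conclusion and Future Work

The accuracy with which the iterates determine their limiting covariance depends on the sketching distribution itself, beyond its contraction factor. Three questions remain. We have not treated Gaussian sketches with $\tau<\tau_0$, except for $q=\tau=1$. We have not tracked the dependence of the constants on $d$. Finally, the fast Kaczmarz estimator uses the constant Hessian of $\mathcal Q$ and is not online, so a practical version for general losses needs further work.

## References

- Amemiya, I. and Andô, T. (1965). Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)* 26.
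- Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
- Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11.
- Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48.
- Chikuse, Y. (1990). The matrix angular central Gaussian distribution. *J. Multivariate Anal.* 33.
- Du, X., Zhu, W., Wu, W. B. and Na, S. (2025). Online statistical inference of constrained stochastic optimization via random scaling. Preprint.
- Du, X., Rebrova, E., Dereziński, M. and Na, S. (2026). Inference for Newton methods with accelerated sketch-and-project via random scaling. arXiv:2609.12421.
- Gower, R. M. and Richtárik, P. (2015). Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36.
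- Kuang, W., Anitescu, M. and Na, S. (2025). Online covariance matrix estimation in sketched Newton methods. arXiv:2502.07114.
- Na, S. and Mahoney, M. W. (2025). Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming. *J. Mach. Learn. Res.* 26.
- Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.* 7.
- Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: improved batch-means rates and minimax optimality via trajectory regression. arXiv:2604.10814.
- Poincaré, H. (1883). Sur les équations algébriques. *C. R. Acad. Sci. Paris* 97.
- Raginsky, M. and Rakhlin, A. (2011). Information-based complexity, feedback and dynamics in convex programming. *IEEE Trans. Inform. Theory* 57.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
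- Wang, H., Du, X. and Na, S. (2026). Inference of online Newton methods with Nesterov's accelerated sketching. arXiv:2604.23436.
- Wei, Z., Zhu, W., Lyu, J. and Wu, W. B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203.
- Zhu, W., Chen, X. and Wu, W. B. (2023). Online covariance matrix estimation in stochastic gradient descent. *J. Amer. Statist. Assoc.* 118.

## A Preparation Lemmas

**Lemma A.1.** *Let $u_{i+1}=u_i+\beta_iK_i(z_i-u_i)$ for $i\ge1$, where $u_1,K_1,z_1,K_2,\dots$ are independent. Suppose that $\|K_i\|\le2$, $\mathbb Ez_i=0$, $\mathbb E\|u_1\|^4+\mathbb E\|z_i\|^4\lesssim1$, and*
$$v^T\mathbb E[K_i]v\gtrsim\|v\|^2\quad\text{for all }v.\tag{3}$$
*Then $\mathbb E\|u_i\|^4\lesssim\beta_i^2$.*

Put $m=d+5$ and $\langle y\rangle=(1+\|y\|^2)^{1/2}$. For $g\in C^r(\mathbb R^d)$ and invertible $K$, define
$$\|g\|_r=\max_{|\alpha|\le r}\sup_y\langle y\rangle^{m+|\alpha|}|\partial^\alpha g(y)|,\qquad K_\#g(y)=\frac{g(K^{-1}y)}{|\det K|},\qquad w_r(K)=\frac{\|K^{-1}\|^r}{|\det K|}.$$
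If $\xi$ has density $g$, then $K\xi$ has density $K_\#g$. The map $K_\#$ preserves integrals and evenness. Write
$$\mathcal E_Mg=(I-M)_\#g-g-\operatorname{div}(g\,My).$$

**Lemma A.2.**

*(a) If $\|K\|\le2$, then $\|K_\#g\|_r\lesssim w_r(K)\|g\|_r$. If also $g\gtrsim\langle y\rangle^{-m}$, then $K_\#g\gtrsim\|K^{-1}\|^{-m}\langle y\rangle^{-m}$.*

*(b) For $x$ in a fixed ball, $\|g(\cdot+x)-g\|_r\lesssim\|x\|\,\|g\|_{r+1}$.*

*(c) We have $\|\operatorname{div}(g\,My)\|_r\lesssim\|M\|\,\|g\|_{r+1}$ and $\mathcal E_0=0$. If $\|M\|,\|M'\|\le1-c$, then*
$$\|\mathcal E_Mg-\mathcal E_{M'}g\|_r\lesssim(\|M\|+\|M'\|)\,\|M-M'\|\,\|g\|_{r+2}.$$

**Lemma A.3.** *Take Gaussian sketches and $B=I$. Put $n=q\tau/2$, $W=\tilde Ce_1$, $R=\|Ke_1\|$ and $\pi_x=(\mathrm e\,dx/n)^n$.*

*(a) For $x\ge1$ and $0\le s\le n/2$,*
$$\mathbb P(\|W\|\ge\mathrm e^{-x})\le\pi_x,\qquad\mathbb E[R^{-s};\|W\|\ge\mathrm e^{-x}]\le2^{s+1}\pi_x .$$

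*(b) If $n\ge2(d+r)$, then $K$ is almost surely invertible and $\mathbb E[w_r(K);\|\tilde C\|>1/2]\lesssim(c_1/n)^n$.*

**Lemma A.4.** *Take Kaczmarz sketches. Let $J$ be the set of drawn indices and $V_J=\operatorname{span}\{Be_j:j\in J\}$. Then $\tilde C$ is the identity on $V_J^\perp$, and it maps $V_J$ to itself with norm at most $1-c$. In particular, $K$ has range $V_J$.*

Lemma A.4 is a uniform version of a classical fact; see Amemiya and Andô (1965).

## B Proofs of Preparation Lemmas

**Proof of Lemma A.1.** We have
$$\|u+v\|^4\le\|u\|^4+4\|u\|^2u^Tv+O(\|u\|^2\|v\|^2+\|v\|^4).$$
By (3) and Young's inequality, $a_i=\mathbb E\|u_i\|^4$ satisfies $a_{i+1}\le(1-c\beta_i+c_1\beta_i^2)a_i+c_1\beta_i^3$. Since $\beta_{i+1}^2/\beta_i^2=1-o(\beta_i)$, the claim follows by induction. ∎

**Proof of Lemma A.2.** Part (a) follows from the chain rule and the bounds $\|K^{-1}\|\ge1/2$, $|\det K|\le2^d$ and $\langle y\rangle/2\le\langle K^{-1}y\rangle\le2\|K^{-1}\|\langle y\rangle$. Part (b) is the mean value theorem.

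The first bound in (c) is the product rule. The derivative of $M\mapsto(I-M)_\#g$ in direction $E$ is
$$\operatorname{div}\big\{(I-M)_\#g\cdot E(I-M)^{-1}y\big\}.$$
Differentiating again, the second derivative has $\|\cdot\|_r$ norm $O(\|g\|_{r+2})$ on the convex set $\|M\|\le1-c$. The derivative of $\mathcal E_Mg$ vanishes at $M=0$, so it is $O(\|M\|\|g\|_{r+2})$. Integrate it from $M$ to $M'$. ∎

**Proof of Lemma A.3.** (a) By rotation invariance, $\|W\|^2$ is a product of $\tau$ independent copies of $V\sim\mathrm{Beta}((d-q)/2,q/2)$. Since $(\log\Gamma)''(v)\ge1/v$,
$$\frac{\mathrm d}{\mathrm dp}\log\mathbb EV^p\le-\frac{q/2}{d/2+p},\qquad\text{so}\qquad\mathbb E\|W\|^\lambda\le(1+\lambda/d)^{-n}.$$
Let $X=-\log\|W\|$. Markov's inequality with $\lambda=n/v$ gives $\mathbb P(X\le v)\le\pi_v$ for all $v>0$. On $\{X\le x\}$ we have $R\ge1-\mathrm e^{-X}\ge X/(2x)$. Hence, for $s>0$,
$$\mathbb E[R^{-s};X\le x]\le2^s\pi_x\Big(1+\int_1^\infty v^{-n/s}\,\mathrm dv\Big)\le2^{s+1}\pi_x .$$

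(b) Compute $\int\|z\|^r\mathrm e^{-\|Kz\|}\,\mathrm dz$ in polar coordinates, before and after substituting $y=Kz$. This gives
$$\int_{\mathbb S^{d-1}}\|K\omega\|^{-d-r}\mathrm d\omega=\frac1{|\det K|}\int_{\mathbb S^{d-1}}\|K^{-1}\omega\|^r\mathrm d\omega\gtrsim w_r(K).$$
The left side is infinite if $K$ is singular, and we set $w_r(K)=\infty$ in that case.

The law of $\tilde C$ and the event $\mathcal B=\{\|\tilde C\|>1/2\}$ are invariant under orthogonal conjugation. Therefore $\mathbb E[w_r(K);\mathcal B]\lesssim\mathbb E[R^{-d-r};\mathcal B]$. Take $x=\log(2\sqrt d)\ge1$. On $\mathcal B$, some column of $\tilde C$ has norm at least $\mathrm e^{-x}$, so $\mathbb P(\mathcal B)\le d\pi_x$. Also $R\ge1/2$ when $\|W\|<\mathrm e^{-x}$. Part (a) now gives $\mathbb E[R^{-d-r};\mathcal B]\lesssim\pi_x$. ∎

**Proof of Lemma A.4.** Each factor of $\tilde C$ fixes $V_J^\perp$ and is nonexpansive on $V_J$. We induct on $|J|$. It suffices to treat the shortest initial product that uses every index in $J$. It has the form $(I-\Pi)Q$, where $\Pi$ projects onto $Be_j$ and $Q$ uses exactly the indices in $J'=J\setminus\{j\}$.

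Write a unit vector of $V_J$ as $v=v_1+v_2$, with $v_1\in V_{J'}$ and $v_2\perp V_{J'}$. By induction, $\|Qv\|^2\le1-c\|v_1\|^2$. This settles the case $\|v_1\|\ge1/(4\kappa)$. Otherwise $\|v_2\|\ge3/4$. The unit vector along $Be_j$ has distance at least $1/\kappa$ from $V_{J'}$, so
$$\|\Pi Qv\|\ge\|v_2\|/\kappa-\|v_1\|\ge1/(2\kappa).$$
Hence $\|(I-\Pi)Qv\|^2\le1-1/(4\kappa^2)$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Lemma 4.1

Let $u_i=x_i-x^\star$. Since $A\succeq(1-\rho)I$, Lemma A.1 gives $\|u_i\|_{L^4}\lesssim\sqrt{\beta_i}$, and the map $\mathcal L(X)=AX+XA$ has a bounded inverse. In particular $\|\Xi^\star\|\lesssim1$. The third claim follows from $2\Xi^\star-\Lambda=C^\star\Xi^\star+\Xi^\star C^\star$.

By (1), the conditional mean of $y_iy_i^T$ given the past is $\Lambda+O(\|u_i\|^2)$, and $\|y_i\|_{L^4}\lesssim1$. Hence $\|\hat\Lambda_t-\Lambda\|_{L^2}\lesssim t^{-1/2}+\beta_t\lesssim t^{-1/2}$.

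For the first claim, let $\epsilon_i=y_i+Au_i$, a martingale difference bounded in $L^4$. With $U_i=u_iu_i^T$, expanding $U_{i+1}$ gives
$$\mathcal L\Big(\frac{U_i}{\beta_{i-1}}\Big)=\frac{\beta_i}{\beta_{i-1}}y_iy_i^T+\frac{\epsilon_iu_i^T+u_i\epsilon_i^T}{\beta_{i-1}}-\frac{U_{i+1}-U_i}{\beta_i\beta_{i-1}}.$$
Average over $1\le i\le t$ and take $L^2$ norms. The first term is $\Lambda+O(t^{-1/2})$. The second is a martingale average of size $O(t^{-1}(\sum_i1/\beta_i)^{1/2})=O(1/\sqrt{t\beta_t})$. Summation by parts bounds the third by $O(1/(t\beta_t))$. This proves the claim with $x^\star$ in place of $\bar x_t$.

Next, $Au_i=\epsilon_i-(u_{i+1}-u_i)/\beta_i$. Burkholder's inequality and summation by parts give $\|\bar x_t-x^\star\|_{L^4}\lesssim t^{-1/2}$. Centering at $\bar x_t$ thus adds an $L^2$ error of at most
$$\frac1t\sum_i\frac{O(\sqrt{\beta_i/t}+1/t)}{\beta_{i-1}}\lesssim\frac1{\sqrt{t\beta_t}}.\qquad∎$$

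### C.2 Upper bounds in Section 4.2

For Theorem 4.2, use $\hat\Xi_t$ or $\hat\Lambda_t/2$, whichever has the smaller bound in Lemma 4.1. For exact Newton, use $\hat\Lambda_t/2$.

For Gaussian sketches with $q=\tau=1$, the matrix $y_iy_i^T/\|y_i\|^2$ is almost surely the projection used at iteration $i$. The average of these matrices estimates $A=P$ at rate $t^{-1/2}$. Project it onto $\{A\succeq(1-\rho)I\}$ in Frobenius norm and solve (2) with $\hat\Lambda_t$. The error is $O(t^{-1/2})$.

Now take Kaczmarz sketches. Let $J_i$ be the index set drawn at iteration $i$. Put $k=d-1$ if $\tau\ge d-1$, and $k=1$ otherwise. There are $d$ sets $J$ of size $k$, and each satisfies $\mathbb P(J_i=J)\gtrsim\rho_0^\tau$.

Condition on all sketches. By (1) and Lemma A.4, $(y_1,\dots,y_{t-1})$ has a density on $\prod_iV_{J_i}$. Express these vectors in the basis $(Be_j)_j$. Almost surely, every minor that is not forced to vanish by the supports $J_i$ is nonzero. By Hall's marriage theorem, a set of steps is then linearly dependent exactly when some subset $\mathcal I$ of it has $|\bigcup_{i\in\mathcal I}J_i|<|\mathcal I|$.

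Consequently, every minimal dependent set of $k+1$ steps spans some $V_J$ with $|J|=k$. Conversely, any $k+1$ steps with $J_i=J$ and $|J|=k$ form such a set.

The estimator lists the spans of all these sets. If it finds $d$ distinct spans, it recovers the lines $\mathbb RBe_j$, by intersection when $k=d-1$. The average of the projections onto these lines is $P$. Solving (2) with the exact $A$ and with $\hat\Lambda_t$ has $L^2$ error $O(t^{-1/2})$.

Otherwise, it returns the better of $\hat\Xi_t$ and $\hat\Lambda_t/2$. This requires some $J$ to occur at most $k$ times, which has probability $O(\exp(-c\,t\rho_0^\tau))$ by the binomial tail bound. Lemma 4.1 and the Cauchy–Schwarz inequality give the upper bound in Theorem 4.3. ∎

## D Proofs of the Lower Bounds

Jensen's inequality gives $\Lambda\succeq A\Omega^\star A$. Since $A\preceq I$,
$$\lambda_{\min}(\Xi^\star)\ge\lambda_{\min}(\Lambda)/2\gtrsim\lambda_{\min}(\Omega^\star).\tag{4}$$
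Fix $B$ and compare centered isotropic Gaussian noises with small constant variances in the ratio $1+ct^{-1/2}$. Even the raw samples have small Kullback–Leibler (KL) divergence. The two targets are in the same ratio, so (4) gives
$$\mathcal R_{t,\tau}\gtrsim t^{-1/2}\tag{5}$$
for every solver. This completes Proposition 4.4. It also allows us to assume below that $t$ exceeds any fixed constant.

### D.1 Reduction to matching one step

Consider Hessians $B,B'$ allowed by Assumption 3.1, a number $0<\eta\le1/2$, and an event $\mathcal A$ determined by the $\tau$ sketches of one iteration. Primes refer to $B'$. No implied constant below depends on $\eta$. Define
$$Tg=\mathbb E[K_\#g\mid\mathcal A],\qquad T'g=\mathbb E[K'_\#g\mid\mathcal A],\qquad\varrho=\|I-P\|,\qquad\delta=\eta\varrho^\tau .$$
We will verify the following properties, for $r$ up to a fixed order.

- **(P1)** $\|B'-B\|\lesssim\eta$ and $\|A'-A\|\gtrsim\delta$. On $\mathcal A^c$, $\|K'-K\|\lesssim\eta$.
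- **(P2)** Given $\mathcal A$, both $K$ and $K'$ satisfy (3), and $\mathbb E[w_r(K)+w_r(K')\mid\mathcal A]\lesssim1$.
- **(P3)** $\|(I-T')g\|_r\lesssim\varrho^\tau\|g\|_{r+2}$ and $\|(T'-T)g\|_r\lesssim\delta\|g\|_{r+2}$.

By Lemma A.2(a), property (P2) makes $T$ and $T'$ bounded in $\|\cdot\|_r$.

**Lemma D.1.** *Assume (P1)–(P3) for $r\le1$. Let $g,g'$ be even functions with integral one such that*
$$g\gtrsim\langle y\rangle^{-m},\qquad\|g\|_3\lesssim1,\qquad\|g'-g\|_1\lesssim\delta,\qquad\|T'g'-Tg\|_0\le\zeta .$$
*If the quantity*
$$\eta+\sqrt t\,\zeta+\sqrt{t\beta_t}\,\delta+\zeta/\delta+\mathbb P(\mathcal A^c)/\varrho^\tau\tag{6}$$
*is below a sufficiently small constant, then $\mathcal R_{t,\tau}\gtrsim\mathbb P(\mathcal A)^t\delta$.*

*Proof.* Since $\delta\le\eta$ is small, $g$ and $g'$ are both densities comparable to $\langle y\rangle^{-m}$. They have mean zero and bounded fourth moments. We compare the problems $(B,g)$ and $(B',g')$. Multiplying both noises by a fixed constant places them in $\mathcal Q$ and only rescales the trajectories and targets, so we ignore this factor.

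*Separation.* We have
$$\Lambda=\mathbb P(\mathcal A)\int yy^T\,Tg(y)\,\mathrm dy+\mathbb E[K\Omega^\star K^T;\mathcal A^c].$$
Thus $\|\Lambda'-\Lambda\|\lesssim\zeta+\eta\,\mathbb P(\mathcal A^c)$, which is a small multiple of $\delta$ by (6). Subtracting the two versions of (2) gives
$$(A-A')\Xi^\star+\Xi^\star(A-A')=\Lambda-\Lambda'+A'(\Xi^{\star\prime}-\Xi^\star)+(\Xi^{\star\prime}-\Xi^\star)A'.$$
By (4) and (P1), the left side has norm $\gtrsim\delta$. Therefore $\|\Xi^{\star\prime}-\Xi^\star\|\gtrsim\delta$.

*Indistinguishability.* Condition on $\mathcal A$ occurring at each of the iterations $1,\dots,t-1$. This has probability at least $\mathbb P(\mathcal A)^t$, the same under both problems. Lemma A.1 applies to the conditioned trajectories, and $\sum_i\beta_i^2<\infty$. So there is a fixed ball that each trajectory ever leaves with probability at most $1/8$. Stop both trajectories on leaving it.

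Write $g_x=g(\cdot+x)$. Given $x_i=x$ with $i\ge1$, the step $y_i$ has density $p_x=Tg_x$ or $p'_x=T'g'_x$. Decompose
$$p'_x-p_x=(T'g'-Tg)+T'\{(g'-g)_x-(g'-g)\}+(T'-T)(g_x-g).$$
For $x$ in the ball, Lemma A.2(b), (P2) and (P3) give $\|p'_x-p_x\|_0\lesssim\zeta+\delta\|x\|$. Since $\|K^{-1}\|\le2^dw_1(K)$, Lemma A.2(a) and Jensen's inequality give $p_x\gtrsim\langle y\rangle^{-m}$. Hence
$$\mathrm{KL}(p'_x\,\|\,p_x)\le\int\frac{(p'_x-p_x)^2}{p_x}\lesssim\zeta^2+\delta^2\|x\|^2 .$$

The first iterate is $x_1=\beta_0K_0B\xi_0$. Because $B_0=I$, the matrix $K_0$ has the same law under both problems. The first step therefore contributes at most $\mathrm{KL}((B^{-1}B')_\#g'\,\|\,g)$. This is $O(\eta^2)$, since $\|(B^{-1}B')_\#g'-g\|_0\lesssim\eta$ by Lemma A.2.

By the chain rule and Lemma A.1, the stopped trajectories have KL divergence $O(\eta^2+t\zeta^2+t\beta_t\delta^2)$. By (6) and Pinsker's inequality, their total variation distance is at most $1/4$. For the unstopped trajectories it is at most $1/2$. Every estimator thus has conditional risk $\gtrsim\delta$ under one of the two problems. ∎

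### D.2 Properties (P1)–(P3) for Gaussian sketches

Let $\mathcal A$ be the sure event, and assume $\tau\ge2$ and $q\tau\ge4(d+r)$. Put
$$B_\theta=\Upsilon_H(I+\theta e_1e_1^T)^{-1/2},\qquad0\le\theta\le\bar\theta:=\kappa^2-1 .$$

*The contraction factor.* By rotation invariance, the spectrum of $P$ depends only on that of $B$. For $B=\operatorname{diag}(b_j)$, the matrix $P$ is diagonal by sign symmetry. If $s_j^T$ are the rows of $S$, the Sherman–Morrison formula gives
$$\Pi_{11}=\frac{Y_b}{1+Y_b},\qquad Y_b=b_1^2\,s_1^T\Big(\sum_{j\ge2}b_j^2s_js_j^T\Big)^{-1}s_1 .$$
This increases in $b_1$ and decreases in every other $b_j$. Let $Y$ be the value of $Y_b$ at $b=(1,\dots,1)$. Then $\|I-P\|$ at $B_\theta$ equals
$$\rho_\theta=1-\mathbb E\frac{Y}{1+\theta+Y},\qquad\text{and}\qquad\rho_{\bar\theta}=\rho .\tag{7}$$
The derivative of $\log\rho_\theta$ is continuous and positive on $[0,\bar\theta]$. So (P1) holds for $B=B_\theta$ and $B'=B_{\theta\pm\eta/\tau}$ whenever both parameters lie in $[0,\bar\theta]$.

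*The likelihood ratio.* Suppose a $d\times q$ matrix has independent $\mathcal N(0,\Sigma)$ columns. Its column space, with orthonormal basis $H$, has density $|\Sigma|^{-q/2}|H^T\Sigma^{-1}H|^{-d/2}$ with respect to the uniform law (Chikuse, 1990). Under $B_\theta$, the projection $\Pi$ therefore has density
$$\ell_\theta(\Pi)=(1+\theta)^{q/2}(1+\theta\,e_1^T\Pi e_1)^{-d/2}\le\kappa^q .$$
By Lemma A.3(b), with $n=q\tau/2$,
$$\mathbb E_\theta[w_r(K);\|\tilde C\|>1/2]\lesssim(\kappa^2c_1/n)^n\lesssim\rho_0^\tau .\tag{8}$$
This proves (P2), since $\mathbb E_\theta K\succeq(1-\rho)I$.

*Operator bounds.* For complex $|z|\le1$, define
$$L(z)=\prod_{l=1}^\tau\frac{\ell_{\theta+z/\tau}(\Pi_l)}{\ell_\theta(\Pi_l)}=\sum_{i\ge0}z^iL_i,\qquad T(z)g=\mathbb E_\theta[L(z)K_\#g]=\sum_{i\ge0}z^iT_ig .$$
Then $T=T(0)=T_0$ and $T'=T(\pm\eta)$. Each factor of $L(z)$ is analytic and equals $1+O(1/\tau)$, so $|L(z)|\lesssim1$. Each factor has mean one for real $z$, hence for all $z$. By independence,
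$$\mathbb E_\theta L(z)=1,\qquad\|\mathbb E_\theta[L(z)\tilde C]\|\le\{\varrho+O(1/\tau)\}^\tau\lesssim\varrho^\tau .$$

Each projection contracts the expected squared norm by the factor $\varrho$, so $\mathbb E_\theta\|\tilde C\|^2\le d\varrho^\tau$. Apply Lemma A.2(c) when $\|\tilde C\|\le1/2$. Otherwise use $\|\mathcal E_{\tilde C}g\|_r\lesssim w_r(K)\|g\|_{r+1}$ and (8). This gives $\mathbb E_\theta\|\mathcal E_{\tilde C}g\|_r\lesssim\varrho^\tau\|g\|_{r+2}$. Since
$$T(z)g-g=\operatorname{div}\big(g\,\mathbb E_\theta[L(z)\tilde C]\,y\big)+\mathbb E_\theta[L(z)\mathcal E_{\tilde C}g],$$
we obtain $\|T(z)g-g\|_r\lesssim\varrho^\tau\|g\|_{r+2}$. Also $\|T(z)g\|_r\lesssim\|g\|_r$. Cauchy's estimates now give, uniformly in $i$,
$$\|T_ig\|_r\lesssim\|g\|_r\quad(i\ge0),\qquad\|T_ig\|_r\lesssim\varrho^\tau\|g\|_{r+2}\quad(i\ge1).\tag{9}$$
Property (P3) follows.

### D.3 Properties (P1)–(P3) for Kaczmarz sketches

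Let $\mathcal A$ be the event that every index is drawn. Then $\mathbb P(\mathcal A^c)\le d\rho_0^\tau$, and we assume $d\rho_0^\tau\le1/2$. Choose $B$ attaining $\rho$. With $\Delta$ the diagonal part of $B^2$, set
$$B'=\{(1-\eta/\tau)B^2+(\eta/\tau)\Delta\}^{1/2}.$$
Its spectrum lies in $[\gamma_H,\Upsilon_H]$, and $\|B'-B\|\lesssim\eta/\tau$.

The matrix $dP=B\Delta^{-1}B$ has the same spectrum as $\Delta^{-1/2}B^2\Delta^{-1/2}$. The latter has unit diagonal, and its least eigenvalue is below one unless $B^2$ is diagonal. Since $\kappa>1$, it follows that $\rho>\rho_0$. The matrix $B'^2$ also has diagonal part $\Delta$, so
$$\|I-P'\|=\rho-(\eta/\tau)(\rho-\rho_0).$$
Hence $\|A'-A\|\ge\rho^\tau-\|I-P'\|^\tau\gtrsim\eta\rho^\tau=\delta$.

Use the same sketches for $B$ and $B'$, so that $\|\Pi_l'-\Pi_l\|\lesssim\eta/\tau$. Telescope $\tilde C'-\tilde C$ into $\tau$ terms. Each contains one difference $\Pi_l-\Pi_l'$ and $\tau-1$ independent factors that contract the expected squared norm by $\rho$. Therefore
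$$\|\tilde C'-\tilde C\|\lesssim\eta,\qquad\mathbb E\|\tilde C'-\tilde C\|^2\lesssim\eta^2\rho^\tau,\qquad\|\mathbb E[\tilde C'-\tilde C]\|\lesssim\eta\rho^\tau .$$
The first bound completes (P1). On $\mathcal A$, Lemma A.4 gives $\|\tilde C\|,\|\tilde C'\|\le1-c$, which proves (P2).

Since $\mathbb P(\mathcal A^c)\le d\rho^\tau$, conditioning on $\mathcal A$ gives
$$\|\mathbb E[\tilde C'\mid\mathcal A]\|+\mathbb E[\|\tilde C\|^2+\|\tilde C'\|^2\mid\mathcal A]\lesssim\rho^\tau,\qquad\|\mathbb E[\tilde C'-\tilde C\mid\mathcal A]\|\lesssim\delta .$$
Lemma A.2(c) and the Cauchy–Schwarz inequality now give (P3), for every $r$.

### D.4 Matching with many sketching steps

Put $a=(1-\beta)^2/2$ and suppose that $\rho_0^\tau<t^{-a}$. For large $t$, the number $\tau$ then exceeds any fixed constant. Use Section D.3 for Kaczmarz sketches. For Gaussian sketches, use Section D.2 with $\theta=\bar\theta$ and $z=-\eta$. In both cases $\varrho=\rho$.

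Fix an integer $N'\ge\log\rho_0/(2a\log\rho)$, so that $\rho^{N'\tau}\le t^{-1/2}$. Properties (P1)–(P3) hold for $r\le2N'$. Let $g$ be the density proportional to $\langle y\rangle^{-m}$, and define
$$g'=g+\sum_{j=0}^{N'-1}(I-T')^j(T-T')g .$$
This function is even and has integral one. By (P2) and (P3), $\|g'-g\|_1\lesssim\delta$. The sum telescopes after applying $T'$:
$$T'g'-Tg=-(I-T')^{N'}(T-T')g .$$
By (P3), we may take $\zeta\asymp\rho^{N'\tau}\delta\le t^{-1/2}\delta$.

Choose $\eta=\eta_0\psi_{t,\tau}/\rho^\tau$ for a small constant $\eta_0$, so that $\delta=\eta_0\psi_{t,\tau}$. The first three terms of (6) are $O(\eta_0)$. The last two tend to zero as $t\to\infty$, because $\rho_0<\rho$. Lemma D.1 gives
$$\mathcal R_{t,\tau}\gtrsim\mathbb P(\mathcal A)^t\,\psi_{t,\tau}.\tag{10}$$

**Proof of the lower bound in Theorem 4.3.** If $t\rho_0^\tau\ge\log t$, then (5) suffices. Otherwise $\rho_0^\tau<t^{-a}$ for large $t$. Combine (5) with (10) and
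$$\mathbb P(\mathcal A)^t\ge(1-d\rho_0^\tau)^t\ge\exp(-2d\,t\rho_0^\tau).\qquad∎$$

For Gaussian sketches, (5) and (10) prove Theorem 4.2 when $\rho_0^\tau<t^{-a}$.

### D.5 Matching with few Gaussian sketching steps

It remains to treat $\tau\ge\tau_0$ with $\rho_0^\tau\ge t^{-a}$, which includes fixed $\tau$. Use Section D.2 with $\theta=0$ and $z=\eta$, so that $\varrho=\rho_0$. Since $N\ge3$, we have $n=q\tau/2\ge5.5\,d\log(4N)\ge13d$. Thus (P1)–(P3) and (9) hold for $r\le3$.

We will construct $g_0,\dots,g_N$, with $g_0$ positive, such that
$$\sum_{i=0}^jT_ig_{j-i}=0,\qquad1\le j\le N.\tag{11}$$

**Step 1: spherical harmonics.** Let $\mathcal V_j$ be the space of continuous functions with finite $\|\cdot\|_0$ norm that, on each sphere about the origin, are even polynomials of degree at most $2j$ in $y_1/\|y\|$. We claim that
$$T_i\mathcal V_j\subset\mathcal V_{i+j}.\tag{12}$$

The coefficient $L_i$ is a polynomial of degree at most $i$ in the numbers $e_1^T\Pi_le_1$. Write $L_i[v]$ for the same expression with $v$ in place of $e_1$. Let $Q$ be orthogonal and $v=Q^Te_1$. Conjugating every $\Pi_l$ by $Q$ gives, for $s>0$,
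$$T_ig(sQe_1)=\mathbb E\big[L_i[v]\,|\det K|^{-1}g(sQK^{-1}e_1)\big].$$
For $g\in\mathcal V_j$, the last factor is an even polynomial of degree at most $2j$ in $v^TK^{-1}e_1$, with coefficients that do not depend on $Q$. The right side is thus an even polynomial in $v$ of degree at most $2(i+j)$. By conjugation invariance, it is unchanged by orthogonal maps of $v$ that fix $e_1$. On the unit sphere it is therefore a polynomial of at most that degree in $v_1=(Qe_1)_1$. This proves (12).

Let $Z_k$ be the zonal spherical polynomial of degree $k$ on $\mathbb S^{d-1}$, normalized by $Z_k(1)=1$, so that $|Z_k|\le1$ on $[-1,1]$. Let $\phi$ be the angle between $Ke_1$ and $e_1$, and recall $R=\|Ke_1\|\le2$. Define the mixtures of dilations
$$D_kg=\mathbb E[Z_k(\cos\phi)\,(RI)_\#g],\qquad k=0,2,\dots,2N.$$
They preserve each $\mathcal V_j$, and they commute with each other and with every $T_i$. Lemma A.3(a) gives $\mathbb ER^{-d-3}\lesssim1$, so they are bounded in $\|\cdot\|_r$ for $r\le3$.

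By conjugation invariance, $Ky$ is distributed as $R\|y\|$ times a uniform unit vector at angle $\phi$ from $y$. Averaging over the unit vectors at a given angle $\phi$ is a self-adjoint operator on the sphere. By the Funk–Hecke formula, it multiplies harmonics of degree $k$ by $Z_k(\cos\phi)$. Hence $T_0=D_k$ on functions of the form $b(\|y\|)Z_k(y_1/\|y\|)$.

These functions span $\mathcal V_N$, so $\prod_k(D_k-T_0)=0$ on $\mathcal V_N$. Expanding the product gives
$$T_0G=D:=\prod_kD_k\quad\text{on }\mathcal V_N,\tag{13}$$
where $G$ is a fixed polynomial in $T_0$ and the $D_k$. The operator $G$ preserves each $\mathcal V_j$ and is bounded in $\|\cdot\|_r$ for $r\le3$.

**Step 2: solving (11).** Let $\nu$ be a radial function with $\|\nu\|_3\lesssim1$, to be chosen in Step 4. Define
$$\nu_0=\nu,\qquad\nu_j=-G\sum_{i=1}^jD^{i-1}T_i\nu_{j-i},\qquad g_j=D^{N-j}\nu_j .$$
By (12) and induction, $\nu_j$ and each summand in its definition lie in $\mathcal V_j$. By (13) and commutativity,
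$$T_0g_j=-\sum_{i=1}^jT_iD^{N-j+i}\nu_{j-i}=-\sum_{i=1}^jT_ig_{j-i},$$
which is (11). By (9),
$$\|g_j\|_3\lesssim1\quad(j\ge0),\qquad\|g_j\|_1\lesssim\rho_0^\tau\quad(j\ge1).\tag{14}$$
The operator $T_0$ preserves integrals, and $\mathbb EL_i=0$ for $i\ge1$. So (11) also gives $\int g_j=0$ for $j\ge1$.

**Step 3: the multipliers are positive.** We claim that
$$\lambda_k(s):=\mathbb E[R^sZ_k(\cos\phi)]\ge2^{-d-6}\qquad(k\le2N,\ -d\le s\le5).\tag{15}$$
Take $x=\log(4N)$ in Lemma A.3. Since $n\ge5.5\,dx$ and $n\ge13d$, we have $\pi_x\le2^{-n}\le2^{-2d-10}$.

On $\{\|W\|<1/(4N)\}$, the identity $Ke_1=e_1-W$ gives $R\in[1/2,2]$ and $\phi\le\pi/(8N)$. The function $Z_k(\cos\phi)$ is an even trigonometric polynomial of degree $k$, bounded by one. Bernstein's inequality therefore gives $Z_k(\cos\phi)\ge1-k^2\phi^2/2\ge1/2$ on this event. As $|s|\le d+3$, Lemma A.3(a) yields
$$\lambda_k(s)\ge2^{-d-4}(1-\pi_x)-2^{d+4}\pi_x\ge2^{-d-6}.$$

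**Step 4: a positive base density.** For $0<h\le1$, take
$$\nu(y)=(1+h\langle y\rangle^h)^{-m/h}.$$
For fixed $h$, we have $\|\nu\|_3<\infty$ and $\nu\asymp\langle y\rangle^{-m}$. As a function of $v=\log\|y\|$, its logarithmic slope is
$$u(v):=-\frac{\mathrm d\log\nu}{\mathrm dv}=m\,\frac{h\langle y\rangle^h}{1+h\langle y\rangle^h}\cdot\frac{\|y\|^2}{1+\|y\|^2}.$$
Differentiating shows that $0\le u\le m$ and $0\le u'\le3mh$.

Write $D^N\nu(y)=\mathbb E[\bar Z\,\bar R^{-d}\nu(y/\bar R)]$. Here $\bar R$ and $\bar Z$ are the products of the factors $R$ and $Z_k(\cos\phi)$ over $N(N+1)$ independent copies of $(R,\phi)$, with $N$ copies for each $k$. The quantity $\log\{\nu(y/\bar R)/\nu(y)\}$ differs from $u(v)\log\bar R$ by at most $\frac32mh\log^2\bar R$. Both are at most $mN(N+1)\log2$. Consequently,
$$\Big|\frac{D^N\nu(y)}{\nu(y)}-\prod_k\lambda_k\big(u(v)-d\big)^N\Big|\lesssim h\,\mathbb E[\bar R^{-d}\log^2\bar R]\lesssim h,$$
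with constants independent of $h$. Since $u(v)-d\in[-d,5]$, (15) lets us fix $h$, independently of $\tau$, so that
$$g_0=D^N\nu\asymp\langle y\rangle^{-m}.$$
Rescale $\nu$ by a factor of order one so that $\int g_0=1$.

**Step 5: conclusion.** Put $g=g_0$ and $g'=\sum_{j=0}^N\eta^jg_j$. Both are even with integral one, and (14) gives $\|g'-g\|_1\lesssim\eta\rho_0^\tau=\delta$. By (11),
$$T'g'-Tg=\sum_{j\le N,\ i+j>N}\eta^{i+j}\,T_ig_j .$$
Every term has $i\ge1$. By (9) and (14), we may take $\zeta\asymp\delta\eta^N$.

Choose $\eta=\eta_0\,t^{-(1-\beta)/2}\rho_0^{-\tau}$ for a small constant $\eta_0$. Then $\delta=\eta_0t^{-(1-\beta)/2}$. The assumption $\rho_0^\tau\ge t^{-a}$ gives $\eta\le\eta_0t^{-\beta(1-\beta)/2}$. Since $N(1-\beta)\ge1$, we get $\eta^N\le\eta_0t^{-\beta/2}$, and hence $\sqrt t\,\zeta\lesssim\eta_0$.

All terms of (6) are now $O(\eta_0)$. Lemma D.1 gives
$$\mathcal R_{t,\tau}\gtrsim1/\sqrt{t\beta_t}\ge\psi_{t,\tau}.$$
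Together with (5) and Section D.4, this proves Theorem 4.2. ∎

## E Proof of Corollary 4.5

All the hard instances in Appendix D have $\Omega^\star\succeq cI$. For small $\sigma$, both theorems therefore hold for $\Xi^\star$ on the restricted class. On that class, $(A,\Lambda)$ ranges over a fixed compact set of pairs of positive definite matrices.

On this set, the maps $(A,\Lambda)\mapsto(\Xi^\star,\Lambda)$ and $(A,\Lambda)\mapsto(\bar\Xi^\star,\Lambda)$ are bi-Lipschitz. For the first, (2) is a Lyapunov equation for $A$ with coefficient $\Xi^\star\succeq cI$. For the second, putting $H=(\bar\Xi^\star)^{1/2}$ gives
$$A=H^{-1}(H\Lambda H)^{1/2}H^{-1}.$$

Given an estimator of either covariance, pair it with $\hat\Lambda_t$ and choose the $(A,\Lambda)$ in the compact set whose image is closest to that pair. By Lemma 4.1, this yields an estimator of the other covariance whose risk is larger by at most a constant factor and an additive $O(t^{-1/2})$. The scaling argument for (5) applies to both covariances, so their minimax risks have the same order. ∎
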